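# Optimal Memory for Deterministic Online Learning via Lattice Approximation of Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for online gradient descent are stated over the real numbers, whereas a device that learns from an endless stream has finitely many states. We determine how many states a deterministic learner needs to keep its average regret below $\varepsilon$. The answer holds for every family of smooth, strongly convex losses on $\mathbb R^d$, finite or infinite, whose gradients at each comparator surround the origin. Let $H(\theta,\delta)$ be the least density of a lattice that passes within $\delta$ of every gradient at $\theta$. The optimal number of states is $\varepsilon^{-d}\int H(\theta,\sqrt\varepsilon)\,d\theta$, up to a polylogarithmic change in $\varepsilon$. The upper bound is attained by *lattice-rounded gradient descent* (LRGD), and the lower bound extracts a lattice from an arbitrary automaton. We evaluate the formula in three settings. Connected gradient sets need $\varepsilon^{-3d/2+o(1)}$ states, and $m$ generic losses need $\varepsilon^{-3d/2+d^2/(2m)+o(1)}$. Least-squares prediction of the outcomes $\{0,1,\alpha\}$ obeys a power law if and only if $\alpha$ is rational or has irrationality exponent at most $3$.

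## 1. Introduction

Online convex optimization provides learning guarantees without statistical assumptions on the data. For strongly convex losses, gradient descent has regret logarithmic in the number of rounds (Hazan et al., 2007). The method stores a single vector, but its step-size shrinks, so that vector must be held to ever greater precision. A learner with fixed memory cannot do this. It must accept some regret in every round, and the question is how little.

This paper settles the question for deterministic learners in fixed dimension, up to logarithmic factors and under a nondegeneracy condition. We do so by (i) constructing a learner that accumulates gradients on lattices fitted to the losses, and (ii) proving that any learner with small regret gives rise to such lattices.

To state the problem, let $\mathcal Z$ be a set of outcomes, each with a loss $\ell_z:\mathbb R^d\to\mathbb R$, and let $\mathcal U\subset\mathbb R^d$ be a set of comparators. A *$K$-state learner* consists of a set $S$ of $K$ states, an initial state $s_1$, an output map $p:S\to\mathbb R^d$ and a transition map $\tau:S\times\mathcal Z\to S$. In round $t$ it plays $p(s_t)$, observes $z_t$, and moves to $s_{t+1}=\tau(s_t,z_t)$. Its *average regret* is

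$$
\limsup_{T\to\infty}\ \sup_{z_1,\dots,z_T}\ \sup_{u\in\mathcal U}\ \frac1T\sum_{t=1}^T\big[\ell_{z_t}(p(s_t))-\ell_{z_t}(u)\big].\tag{1}
$$

We seek $K^*(\varepsilon)$, the least $K$ for which (1) can be made at most $\varepsilon$. The maps $p$ and $\tau$ are arbitrary, so $\log_2K^*(\varepsilon)$ is the number of bits that must be carried between rounds. This is the standard time-invariant model of finite memory (Berg et al., 2023).

### 1.1 Context

The closest results concern scalar prediction. For binary outcomes under square or logarithmic loss, Meron and Feder (2004) obtained regret $O(K^{-2/3})$ with a rounded exponential average. They also proved a lower bound $\Omega(K^{-4/5})$, by relating the lengths of cycles in the automaton to denominators of fractions. Ingber and Feder (2006) refined the lower bound for logarithmic loss and approached it numerically. For outcomes in an interval under square loss, Dar and Feder (2014) proved that $K^{-2/3}$ is the right order. Work on prediction with expert advice (Srinivas et al., 2022; Peng and Rubinstein, 2023) addresses a different regime, in which memory is sublinear in the number of experts.

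Two difficulties stand between the scalar results and a general theory.

1. Rounding iterates to a uniform grid ignores which gradients can occur. An optimal learner must exploit approximate integer relations among the gradients, and these relations change as the iterate moves.
2. A cycle of the automaton witnesses one integer relation. With more than $d+1$ outcomes there are several independent relations, and cycle lengths do not measure their joint cost. The automaton also has no evident group structure, since its state may depend on the order of the outcomes.

For (1), we use the known fact that a gradient method with constant step-size $\eta$ tolerates a perturbation of order $\eta^{3/2}$ per iteration when the objective is strongly convex. This scaling underlies the rounded exponential average, and Koppel et al. (2016, Theorem 2) use it to set the compression budget of a stochastic kernel method. For (2), we adapt an idea from deterministic approximate counting. There one labels each state by the counts consistent with it (Ajtai et al., 2022) and studies an envelope of the labels (Wang, 2024). A learner is not asked to count anything, so our labels must first be derived from its regret.

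### 1.2 Contributions

In Section 2 we define the height of a set of gradients, and from it an integral $I(\varepsilon)$. In Section 3 we construct LRGD. In Section 4 we state the main result,

$$
I\big(C\varepsilon\log^{8d+2}(1/\varepsilon)\big)\ \le\ K^*(\varepsilon)\ \le\ I(\varepsilon/C).\tag{2}
$$

It holds for each problem individually, and its constants do not depend on the number of outcomes.

In Section 5 we evaluate $I$. We extend the exponent of Dar and Feder to all dimensions and to general losses, find the exponent of almost every finite problem, and classify scalar least-squares problems with three outcomes. Some of the latter have no exponent at all. Section 6 discusses the limits of these results. Proofs are in the appendices.

## 2. Online Optimization with Finitely Many States

### 2.1 Losses and Comparators

The set $\mathcal U$ is a convex body, and the losses are uniformly smooth and strongly convex, with bounded gradients on $\mathcal U$. Define the *gradient set*

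$$
\mathcal G(\theta)=\{\nabla\ell_z(\theta):z\in\mathcal Z\}.
$$

For the lower bound we also require that $\mathcal G(\theta)$ surround the origin for every $\theta\in\mathcal U$, so that the data can push the learner in any direction. Appendix A states these conditions as Assumptions 1–3.

We write $|\cdot|$ for Euclidean and operator norms. The positive constants $c$ and $C$ may change from line to line. Outside Section 5 and Appendix D, they depend only on $d$, $\mathcal U$ and the parameters in the assumptions.

**Example 1 (Least-Squares Prediction).** Let $\mathcal Z\subset\mathbb R^d$ be bounded and not contained in a hyperplane, and let $\ell_z(\theta)=|\theta-z|^2/2$. Then $\mathcal G(\theta)=\theta-\mathcal Z$, which surrounds the origin when $\theta$ is interior to the convex hull of $\mathcal Z$.

**Example 2 (Regularized Logistic Regression).** Let $z=(x,y)$ with $|x|\le1$ and $y=\pm1$, and let $\ell_z(\theta)=\log(1+e^{-y\langle\theta,x\rangle})+\lambda|\theta|^2/2$. The assumptions hold on the centered ball of radius $r$ whenever $\lambda r<1/(1+e^r)$.

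### 2.2 The Height of a Gradient Set

Lattices have full rank. A lattice $\Gamma$ has covolume $\det\Gamma$ and density $1/\det\Gamma$. Its covering radius is $\max_w\operatorname{dist}(w,\Gamma)$. We say that $\Gamma$ *$\delta$-covers* a set $\mathcal G$ if $\sup_{g\in\mathcal G}\operatorname{dist}(g,\Gamma)<\delta$. Define the *height*

$$
H(\theta,\delta)=\inf\Big\{\frac1{\det\Gamma}:\ \Gamma\text{ has covering radius at most }1\text{ and }\delta\text{-covers }\mathcal G(\theta)\Big\}
$$

and the integral

$$
I(\varepsilon)=\varepsilon^{-d}\int_{\mathcal U}H(\theta,\sqrt\varepsilon)\,d\theta.
$$

The height lies between $c$ and $C\delta^{-d}$ for $\delta\le1$. It is small when the gradients are nearly commensurable. Since it is nonincreasing in $\delta$,

$$
I(t\varepsilon)\le t^{-d}I(\varepsilon)\qquad\text{for }t\ge1.\tag{3}
$$

## 3. Algorithm Development

### 3.1 Gradient Descent with Inexact Gradients

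Consider a step $\theta'=\theta-\varepsilon\tilde g$ along an approximate gradient $\tilde g$, and put $D=|\theta-u|$. If $\ell_z$ is $\lambda$-strongly convex, expanding $|\theta'-u|^2$ gives

$$
\ell_z(\theta)-\ell_z(u)\le\frac{D^2-|\theta'-u|^2}{2\varepsilon}+\frac\varepsilon2|\tilde g|^2+|\tilde g-\nabla\ell_z(\theta)|\,D-\frac\lambda2D^2.\tag{4}
$$

When the gradient error is $O(\delta)$ with $\delta=\sqrt\varepsilon$, the last two terms together are at most $O(\varepsilon)$. We may therefore move each gradient by $O(\delta)$ without changing the order of the regret. We use this freedom to place all the gradients on a lattice, where they can be added with no further rounding.

### 3.2 State Control via Lattice Rounding

A lattice fitted at one parameter value remains accurate within distance $O(\delta)$ of it. Let $\mathcal A$ be a maximal $\delta$-separated subset of $\mathcal U$, whose elements we call *anchors*. Let $\beta$ be the smoothness constant. For each anchor $o$, choose a lattice $\Gamma_o$ of covering radius at most $1$ that $(1+\beta)\delta$-covers $\mathcal G(o)$ and has density at most $2H(o,(1+\beta)\delta)$.

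> **Algorithm 1: Lattice-Rounded Gradient Descent (LRGD)**
>
> The states are the pairs $(o,y)$ with $o\in\mathcal A$, $y\in\Gamma_o$ and $|y|\le3/\delta$. Start at any $(o,0)$. In each round:
>
> 1. Play $o+\varepsilon y$ and observe $z$.
> 2. Let $\tilde g$ be a point of $\Gamma_o$ nearest to $\nabla\ell_z(o)$, and set $y'=y-\tilde g$.
> 3. If $|y'|\le3/\delta$, move to $(o,y')$.
> 4. Otherwise *reset*. Let $\bar\theta$ be the projection of $o+\varepsilon y'$ onto $\mathcal U$, let $o'$ be an anchor nearest to $\bar\theta$, and let $y''$ be a point of $\Gamma_{o'}$ nearest to $(\bar\theta-o')/\varepsilon$. Move to $(o',y'')$.

Ties are broken by a fixed rule. After a reset, $|y''|\le1/\delta+1\le2/\delta$, so the new pair is a state. A reset can add a rounding error as large as $\varepsilon$, but resets are $\Omega(1/\delta)$ rounds apart. The amortized error is therefore $O(\varepsilon^{3/2})$.

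**Example 3 (Least-Squares Prediction, Continued).** Take $\mathcal Z=\{0,1\}$ and an anchor within $\delta$ of $1/3$. The two gradients are close to $1/3$ and $-2/3$, so the lattice $\frac13\mathbb Z$ suffices. This anchor uses $O(1/\delta)$ states, where the grid $\delta\mathbb Z$ would use order $1/\delta^2$.

## 4. Regret and Memory Analysis

### 4.1 Achievable Regret

**Theorem 1.** *Let Assumptions 1–2 hold and let $0<\varepsilon\le1$. Algorithm 1 has at most $CI(\varepsilon)$ states. On any $T$ consecutive rounds of any outcome sequence, its regret against any $u\in\mathcal U$ is at most $C(\varepsilon T+1/\varepsilon)$. In particular, $K^*(\varepsilon)\le I(\varepsilon/C)$.*

**Proof.** See Appendix B. ∎

The factor $\varepsilon^{-d}$ in $I$ pays for locating the iterate to within one step. The height pays for the remainder that must be kept so that rounding errors do not accumulate into a drift.

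### 4.2 Necessary Memory

**Theorem 2.** *Let Assumptions 1–3 hold and let $0<\varepsilon\le c$. Every learner with average regret at most $\varepsilon$ has at least $I\big(C\varepsilon\log^{8d+2}(1/\varepsilon)\big)$ states.*

**Proof.** See Appendix C. ∎

The proof fixes $\theta$ and counts the states whose outputs lie within $O(\varepsilon)$ of it. Small regret against $2d$ nearby comparators assigns to each state a position, which moves by approximately the observed gradient. We place a cone at each position and take the lower envelope on a torus. Every gradient is an approximate period of this envelope. If there are few states, the envelope has large affine pieces, and these restrict its short approximate periods. A transference theorem turns this restriction into a lattice.

Together the theorems determine the best regret with $K$ states up to a factor $O(\log^{8d+2}K)$. Table 1 collects the cases evaluated below.

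**Table 1.** The exponent $\lim_{\varepsilon\to0}\log K^*(\varepsilon)/\log(1/\varepsilon)$.

| Problem | Exponent |
|---|---|
| Connected gradient sets | $3d/2$ |
| $m>d$ generic losses | $3d/2-d^2/(2m)$ |
| Least squares on $\{0,1,\alpha\}$, $\alpha$ rational | $5/4$ |
| The same, $\alpha$ irrational with exponent $\mu\le3$ | $4/3$ |
| The same, $\mu>3$ | does not exist |

**Remark 1 (Finite Windows).** A learner with regret at most $\varepsilon T$ on every window of $T$ rounds has average regret at most $\varepsilon$. Conversely, Theorem 1 gives regret $O(\varepsilon T)$ on every window once $T\ge\varepsilon^{-2}$. Thus (2) also describes the memory needed for regret $\varepsilon T$ on all windows of any fixed length $T\ge C\varepsilon^{-2}$.

## 5. Case Studies

The proofs for this section are in Appendix D. Constants may now depend on the problem, and $\tilde\Theta$ hides powers of $\log(1/\varepsilon)$.

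### 5.1 General Losses

**Corollary 1.** *Under Assumptions 1–3, if $\mathcal G(\theta)$ is connected for every $\theta\in\mathcal U$, then $K^*(\varepsilon)=\tilde\Theta(\varepsilon^{-3d/2})$.*

This covers Example 2. For such problems a uniform grid is nearly optimal. Almost every finite problem admits a polynomial saving.

**Corollary 2.** *Let $m>d$, and let $\mathcal U$ and $f_1,\dots,f_m$ satisfy Assumptions 1–2. Put $\ell_z(\theta)=f_z(\theta)+\langle b_z,\theta\rangle$. For Lebesgue-almost every $b\in(\mathbb R^d)^m$ for which Assumption 3 holds,*

$$
K^*(\varepsilon)=\tilde\Theta\big(\varepsilon^{-3d/2+d^2/(2m)}\big).
$$

Assumption 3 holds on a nonempty open set of $b$, for instance when $b_1,\dots,b_{d+1}$ are near the vertices of a large centered simplex. The counting behind this corollary is of the kind used to approximate real subspaces by rational ones (Schmidt, 1967).

### 5.2 Least-Squares Prediction

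The usual benchmark in Example 1 is the empirical mean, which ranges over the whole convex hull of $\mathcal Z$. Assumption 3 fails on the boundary of the hull, but the conclusion survives.

**Corollary 3.** *In Example 1, let $\mathcal U$ be the closed convex hull of $\mathcal Z$. Then (2) holds for all small $\varepsilon$. It remains true if the integral defining $I$ is taken over any fixed convex body.*

For irrational $\alpha$, the *irrationality exponent* $\mu\in[2,\infty]$ is the supremum of those $\nu$ for which $|\alpha-i/q|\le q^{-\nu}$ holds for infinitely many fractions $i/q$.

**Corollary 4.** *In the setting of Corollary 3, let $\mathcal Z=\{0,1,\alpha\}$. If $\alpha$ is rational, then $K^*(\varepsilon)=\tilde\Theta(\varepsilon^{-5/4})$. Otherwise,*

$$
\liminf_{\varepsilon\to0}\frac{\log K^*(\varepsilon)}{\log(1/\varepsilon)}=\min\Big\{\frac43,\ \frac54+\frac1{4\mu}\Big\},\qquad
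\limsup_{\varepsilon\to0}\frac{\log K^*(\varepsilon)}{\log(1/\varepsilon)}=\max\Big\{\frac43,\ \frac32-\frac1{2\mu}\Big\}.
$$

The rational case includes binary outcomes, where it matches the lower bound of Meron and Feder. For $\{0,1,\sqrt2\}$ the optimal regret is $K^{-3/4+o(1)}$. When $\mu=\infty$, one fixed problem has the binary exponent along one sequence of accuracies and the exponent of a whole interval along another.

## 6. Discussion

Without a memory constraint, the usual regret bounds depend on the losses only through their curvature and gradient size. For a deterministic finite-state learner, the arithmetic of the gradients matters too, and two arbitrarily close problems can have different memory exponents. The height captures this dependence. In particular, no use of the order of past outcomes improves on LRGD by more than a polylogarithmic factor in regret.

The characterization has limits. We do not know whether its logarithmic gap is necessary, and the constants depend on $d$. The upper bound uses strong convexity, and LRGD may play up to $3\sqrt\varepsilon$ outside $\mathcal U$. For least squares on the convex hull, projecting its outputs removes this excursion at no cost. As is usual in this model, we do not charge for computing the transition map. Learners with random transitions or an external clock are not covered by Theorem 2.

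## Appendix A. Technical Assumptions and Auxiliary Results

**Assumption 1.** The set $\mathcal U\subset\mathbb R^d$ is compact and convex, with nonempty interior.

**Assumption 2.** Every $\ell_z$ is differentiable and $\lambda$-strongly convex on $\mathbb R^d$, with $\lambda>0$. Its gradient is $\beta$-Lipschitz and has norm at most $B$ on $\mathcal U$.

**Assumption 3.** There is $\gamma>0$ such that, for every $\theta\in\mathcal U$ and every unit vector $e$, some $g\in\mathcal G(\theta)$ has $\langle g,e\rangle\ge\gamma$.

**Proposition 1.** *Let Assumptions 1–2 hold.*

*(i) For $\delta\le1$ we have $c\le H(\theta,\delta)\le C\delta^{-d}$. For all $\delta>0$, we have $H(\theta',\delta+\beta|\theta-\theta'|)\le H(\theta,\delta)$, and $H(\cdot,\delta)$ is measurable.*

*(ii) A lattice $\Gamma$ of covering radius at most $1$ has at most $C(r+1)^d/\det\Gamma$ points in a ball of radius $r$.*

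*(iii) Let Assumption 3 hold and let $\theta\in\mathcal U$. Then $\mathcal G(\theta)$ contains $d$ vectors whose determinant is at least $\gamma^d$ in absolute value. If $\delta\le c$ and any lattice $\Gamma$ $\delta$-covers $\mathcal G(\theta)$, then $H(\theta,\delta)\le C/\det\Gamma$.*

**Proof.** When the covering radius is at most $1$, each Voronoi cell lies in the unit ball about its center. This gives (ii) and the lower bound in (i). A cubic lattice of spacing $\delta/\sqrt d$ gives the upper bound. Smoothness gives the next inequality. It also shows that the set of $\theta$ served by a fixed lattice is open, so $H(\cdot,\delta)$ is upper semicontinuous.

For (iii), choose the vectors in turn, applying Assumption 3 to a direction orthogonal to those already chosen. For small $\delta$, the points of $\Gamma$ nearest to them are linearly independent and have norm at most $B+1$. Hence $\Gamma$ has covering radius at most $q=\lceil d(B+1)\rceil$, and $\Gamma/q\supset\Gamma$ is admissible in the definition of $H$. ∎

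We use one result from the geometry of numbers. Write $\|t\|_{\mathbb Z}$ for the distance from $t$ to the nearest integer.

**Proposition 2 (Håstad, 1988).** *Let $\Lambda$ be a lattice in a Euclidean space of dimension $M$, and let $t\notin\Lambda$. There is a nonzero linear functional $\zeta$, integer-valued on $\Lambda$, such that*

$$
\|\zeta(t)\|_{\mathbb Z}\ge\frac{|\zeta|\operatorname{dist}(t,\Lambda)}{6M^2+1}.
$$

The next lemma makes approximate integer relations exact. Its losses are polynomial in $m$, which will allow us to treat infinite outcome sets.

**Lemma 1 (Rounding).** *Let $W$ be a Euclidean space of dimension $j\le d$, let $E\subset W$ be a centered ellipsoid, and let $G:\mathbb R^m\to W$ be linear. Let $\mathcal N$ be a subgroup of $\mathbb Z^m$, and suppose that for some $\delta>0$,*

$$
n\in\mathcal N\ \text{ and }\ Gn\in E\quad\Longrightarrow\quad|Gn|\le\delta|n|.\tag{5}
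$$

*Put $\kappa=14(m+d)^2$. Then there are a linear map $G^*:\mathbb R^m\to W$ and a lattice $\Gamma\subset W$ containing $G^*\mathcal N$ such that*

$$
|G^*-G|\le\big((\kappa+1)^j-1\big)\delta,\qquad \det\Gamma\ge\operatorname{vol}(E)/(2^d\kappa)^j.
$$

**Proof.** We induct on $j$. The case $j=0$ is trivial, with volume and covolume both equal to $1$. For $j\ge1$, let $re$ be a longest semi-axis of $E$, where $|e|=1$. Give $W\times\mathbb R^m$ the Euclidean norm

$$
\big(\|w\|_E^2+(\delta/r)^2|n|^2\big)^{1/2},
$$

where $\|\cdot\|_E$ has unit ball $E$.

*An integer functional.* The point $t=(re/2,0)$ has distance at least $1/4$ from $\{(Gn,n):n\in\mathcal N\}$. Indeed, a closer point would satisfy $Gn\in E$ and $|Gn|>r/4>\delta|n|$, contrary to (5). Complete this group to a lattice by adding an orthonormal basis of its orthogonal complement. The new points have norm at least $1$ and $t$ has norm $1/2$, so the distance remains at least $1/4$.

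Proposition 2 gives a nonzero functional $\zeta(w,n)=\langle\xi,w\rangle+\langle\phi,n\rangle$ with $\|\zeta(t)\|_{\mathbb Z}\ge|\zeta|/(2\kappa)$. It follows that $|\zeta|\le\kappa$ and $r|\langle\xi,e\rangle|\ge|\zeta|/\kappa>0$. Since

$$
|\zeta|^2=\max_{w\in E}\langle\xi,w\rangle^2+(r/\delta)^2|\phi|^2,
$$

we obtain

$$
\max_{w\in E}\langle\xi,w\rangle\le\kappa,\qquad|\phi|\le\kappa\delta\,|\langle\xi,e\rangle|.\tag{6}
$$

Define $G'n=Gn+e\,\langle\phi,n\rangle/\langle\xi,e\rangle$. Then $|G'-G|\le\kappa\delta$, and $\langle\xi,G'n\rangle=\zeta(Gn,n)$ is an integer for $n\in\mathcal N$.

*Restriction to a hyperplane.* Put $\mathcal N'=\{n\in\mathcal N:\langle\xi,G'n\rangle=0\}$ and $E'=\frac12E\cap\xi^\perp$. We claim that $|G'n|\le(\kappa+1)\delta|n|$ whenever $n\in\mathcal N'$ and $G'n\in E'$. If $\kappa\delta|n|\ge r/2$, this holds because $|G'n|\le r/2$. Otherwise $G'n-Gn$ is a multiple of $e$ of length less than $r/2$. Then $Gn\in E$, and (5) gives the claim.

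Let $P$ be the orthogonal projection onto the span of $\mathcal N'$. Apply the induction hypothesis to $G_1=G'P:\mathbb R^m\to\xi^\perp$, with $\mathcal N'$, $E'$ and $(\kappa+1)\delta$. This yields $G_1^*$ and a lattice $\Gamma'\subset\xi^\perp$. The map $G^*=G'+G_1^*-G_1$ satisfies

$$
|G^*-G|\le\kappa\delta+\big((\kappa+1)^{j-1}-1\big)(\kappa+1)\delta=\big((\kappa+1)^j-1\big)\delta.
$$

It sends $\mathcal N'$ into $\Gamma'$, and $\langle\xi,G^*n\rangle=\langle\xi,G'n\rangle$ for all $n$.

*The lattice.* The group $\mathcal N/\mathcal N'$ embeds in $\mathbb Z$. If it is nontrivial, let $n_0$ represent a generator and put $v=G^*n_0$. Otherwise take any $v$ with $\langle\xi,v\rangle=1$. In both cases $\Gamma=\Gamma'+\mathbb Zv$ contains $G^*\mathcal N$, and $\det\Gamma\ge\det\Gamma'/|\xi|$. By (6), $E$ has width at most $2\kappa/|\xi|$ in the direction of $\xi$. Its central section is the largest of its parallel sections, so $\operatorname{vol}(E)\le2^j\kappa\operatorname{vol}(E')/|\xi|$. The bound on $\det\Gamma$ follows. ∎

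## Appendix B. Proof of Theorem 1

*States.* By Proposition 1(ii), anchor $o$ carries at most $C\delta^{-d}H(o,(1+\beta)\delta)$ states. The sets $\{\theta\in\mathcal U:|\theta-o|<\delta/2\}$ are disjoint, and each has volume at least $c\delta^d$ because $\mathcal U$ is a convex body. On the set belonging to $o$, Proposition 1(i) gives $H(o,(1+\beta)\delta)\le H(\theta,\delta)$. Summing over anchors bounds the number of states by $C\delta^{-2d}\int_{\mathcal U}H(\theta,\delta)\,d\theta=CI(\varepsilon)$.

*Regret.* Let $\theta_t$ be the point played in round $t$, and put $D_t=|\theta_t-u|$. Since $\theta_t$ is within $3\delta$ of its anchor, we have $D_t\le C$ and $|\tilde g_t-\nabla\ell_{z_t}(\theta_t)|\le(1+4\beta)\delta$. Also $|\tilde g_t|\le B_1:=B+1+\beta$.

Put $\theta_t'=\theta_t-\varepsilon\tilde g_t$. Without a reset, $D_{t+1}=|\theta_t'-u|$. With a reset, the projection does not increase the distance to $u$, and rounding adds at most $\varepsilon$. In that case $D_{t+1}^2\le|\theta_t'-u|^2+2\varepsilon D_t+C\varepsilon^2$. Inequality (4) therefore gives

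$$
\ell_{z_t}(\theta_t)-\ell_{z_t}(u)\le\frac{D_t^2-D_{t+1}^2}{2\varepsilon}+C\varepsilon+C\delta D_t-\frac\lambda2D_t^2+D_t\mathbf 1\{\text{reset at }t\}.\tag{7}
$$

Divide time into epochs, each ending with a reset. An epoch starts with $|y|\le2/\delta$, so a completed epoch lasts at least $1/(B_1\delta)$ rounds. The points played in it are within $6\delta$ of each other. If it ends in round $t$, then

$$
D_t\le B_1\delta\sum_{i\text{ in the epoch}}(D_i+6\delta).
$$

In a window of $T$ rounds, at most one reset ends an epoch that began before the window, and it contributes at most $C$. Summing (7) bounds the regret by

$$
\frac C\varepsilon+\sum_t\Big(C\varepsilon+C\delta D_t-\frac\lambda2D_t^2\Big)\le\frac C\varepsilon+C\varepsilon T.
$$

Thus $K^*(C\varepsilon)\le CI(\varepsilon)$. Rescaling $\varepsilon$ and using (3) gives the last assertion. ∎

## Appendix C. Proofs Leading to Theorem 2

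Fix a $K$-state learner with average regret at most $\varepsilon$, and discard its unreachable states. Put $\delta=\sqrt\varepsilon$, $L=\log(1/\delta)$ and $A=1+\beta/2$. Until Section C.1, fix $\theta$ such that the closed ball of radius $\delta$ about $\theta$ lies in $\mathcal U$. Write

$$
g_z=\nabla\ell_z(\theta),\qquad x(s)=(p(s)-\theta)/\delta.
$$

A *weight vector* is a vector $a$ with $a_j\ge1/(2d)$ and $\sum_ja_j=1$. It defines the norm $\|v\|_a=\sum_ja_j|v_j|$. No constant below depends on $a$, $\theta$ or the learner.

We first show that the learner contains an approximate gradient counter.

**Lemma 2 (Hidden Counter).** *For every weight vector $a$ there are maps $y:S\to\mathbb R^d$ and $h:S\to\mathbb R$ such that, whenever $s'=\tau(s,z)$,*

$$
h(s')+\|y(s')-y(s)-g_z\|_a\le h(s)-\langle g_z,x(s)\rangle+A\delta.\tag{8}
$$

**Proof.** For $u\in\mathcal U$, give the transition $(s,z)$ the weight $\ell_z(p(s))-\ell_z(u)-\varepsilon$. No closed walk has positive weight, since reaching it and repeating it would make (1) exceed $\varepsilon$. The weights are bounded, by Assumption 2 and the finiteness of $S$. Hence the supremum $V_u(s)$ of the weights of finite walks from $s$ is finite. It satisfies

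$$
V_u(s)\ge\ell_z(p(s))-\ell_z(u)-\varepsilon+V_u(s').
$$

Take $u=\theta\pm\delta e_j$, where $e_j$ is a coordinate vector. Convexity and smoothness give

$$
\ell_z(p(s))-\ell_z(u)\ge\delta\langle g_z,x(s)\rangle\mp\delta g_{z,j}-\beta\delta^2/2.
$$

Define $h_j$ and $y_j$ by $h_j\pm y_j=V_{\theta\pm\delta e_j}/\delta$. For both signs,

$$
h_j(s')\pm\big(y_j(s')-y_j(s)-g_{z,j}\big)\le h_j(s)-\langle g_z,x(s)\rangle+A\delta.
$$

Take the larger left side, multiply by $a_j$ and sum over $j$. This gives (8) with $h=\sum_ja_jh_j$. ∎

Let $\Lambda$ be the lattice generated by the $d$ gradients of Proposition 1(iii), so that $\det\Lambda\ge\gamma^d$. Define the $\Lambda$-periodic envelope

$$
\Psi(w)=\min_{s\in S,\ \omega\in\Lambda}\big[h(s)+\|w-y(s)-\omega\|_a\big].
$$

The *owner* of $w$ is the minimizing pair $(s,\omega)$. Ties are broken first by a fixed order on $S$ and then lexicographically in $\omega$. Let $Q_s$ be the set owned by $(s,0)$. The tie rule is translation invariant, so the sets $Q_s+\omega$ partition $\mathbb R^d$.

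Write $x(w)=x(s)$ when $w\in Q_s+\Lambda$, and let $\mathbb E$ denote the average over $w\in\mathbb R^d/\Lambda$. The function

$$
\rho(v)=\mathbb E\,|\Psi(w+v)-\Psi(w)|
$$

is even and subadditive.

**Lemma 3 (Envelope).** *There are constants $C_1,C_2$ with the following properties.*

*(i) $\mathbb E|x(w)|\le C_1\delta$, and $\rho(g_z)\le C_2\delta$ for every $z\in\mathcal Z$.*

*(ii) If $y(s)+v\in Q_s$, then $\|v\|_\infty\le R:=d^2B$. Moreover, $y(s)+v'\in Q_s$ for every $v'$ lying coordinatewise between $0$ and $v$.*

**Proof.** Let $(s,\omega)$ own $w$, and use the pair $(\tau(s,z),\omega)$ as a candidate at $w+g_z$. The triangle inequality and (8) give

$$
\Psi(w+g_z)-\Psi(w)\le-\langle g_z,x(w)\rangle+A\delta.\tag{9}
$$

The left side has mean zero. Thus $\langle g_z,\mathbb Ex\rangle\le A\delta$ for all $z$, and Assumption 3 gives $|\mathbb Ex|\le A\delta/\gamma$.

If $g$ is one of the generators of $\Lambda$, the left side of (9) vanishes, so $\langle g,x(w)\rangle\le A\delta$ everywhere. Therefore

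$$
\mathbb E|\langle g,x\rangle|=2\,\mathbb E\langle g,x\rangle_+-\langle g,\mathbb Ex\rangle\le2A\delta+AB\delta/\gamma.
$$

The matrix of generators has an inverse of norm at most $C$, so $\mathbb E|x|\le C_1\delta$. The mean absolute value of a mean-zero function is twice the mean of its positive part. Hence (9) yields $\rho(g_z)\le2(BC_1+A)\delta$, which proves (i).

For (ii), ownership implies $\|v\|_a\le\min_{\omega\in\Lambda}\|v-\omega\|_a\le dB/2$, and so $\|v\|_\infty\le d^2B$. In moving from $y(s)+v$ to $y(s)+v'$, the cost of the pair $(s,0)$ falls by exactly $\|v-v'\|_a$. The cost of any other pair falls by at most this amount. So $(s,0)$ remains a minimizer, and no new minimizer appears. ∎

Call a state *near* if $|p(s)-\theta|\le2C_1\varepsilon$, and let $N(\theta)$ be the number of near states. By Lemma 3(i) and Markov's inequality,

$$
\sum_{s\text{ near}}\operatorname{vol}(Q_s)\ge\tfrac12\det\Lambda\tag{10}
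$$

for every weight vector.

**Lemma 4 (Extracting a Lattice).** *For $\delta\le c$, we have $H(\theta,CL^{4d+1}\delta)\le CL^{3d}N(\theta)$.*

**Proof.** Write $N=N(\theta)$. By Proposition 1(i), we may assume $N\le\delta^{-d}$.

*Step 1: reduction to few gradients.* We use the standard device of a maximal dissociated set (Tao and Vu, 2006). Take a longest list $g_1,\dots,g_m$ in $\mathcal G(\theta)$ whose $2^m$ subset sums are pairwise more than $\delta$ apart. A volume comparison gives $2^m\le(1+2mB/\delta)^d$, so $m\le CL$. Also $m\ge1$, since $\delta<\gamma$. Let $G$ be the matrix with these columns.

Appending any $g\in\mathcal G(\theta)$ to the list creates two subset sums within $\delta$ of each other. Exactly one of them uses the appended element. Consequently,

$$
\text{every }g\in\mathcal G(\theta)\text{ is within }\delta\text{ of }Gn\text{ for some }n\in\{-1,0,1\}^m.\tag{11}
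$$

*Step 2: choice of weights.* Let $J$ be the least positive integer with $\delta^{-d}\,d\,(2R)^d\,2^{-J}\le\gamma^d/4$. Then $J\le CL$. For each *shape* $k\in\{1,\dots,J\}^d$, define a box and an ellipsoid,

$$
P_k=\prod_{j=1}^d[0,R2^{-k_j}],\qquad E_k=\Big\{v:\sum_{j=1}^d\big(2^{k_j+1}v_j/R\big)^2\le1\Big\}.
$$

Put $\delta_1=C_3J^{2d}\sqrt m\,\delta$, with $C_3$ to be fixed in Step 4. Call $k$ *obstructed* if some $n_k\in\mathbb Z^m$ satisfies

$$
v_k:=Gn_k\in E_k,\qquad|v_k|>\delta_1|n_k|.
$$

Fix one such vector for each obstructed shape.

Draw $\tilde a$ uniformly from $[1,2]^d$. For $\sigma\in\{\pm1\}^d$, let $\sigma\tilde a$ denote the coordinatewise product. The variable $\langle\sigma\tilde a,v_k\rangle$ has density at most $1/\|v_k\|_\infty$, and there are at most $(2J)^d$ pairs $(\sigma,k)$. By a union bound, some $\tilde a$ satisfies $|\langle\sigma\tilde a,v_k\rangle|\ge\|v_k\|_\infty/(4(2J)^d)$ for all of them. Normalizing gives a weight vector $a$ with

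$$
|\langle\sigma a,v_k\rangle|\ge cJ^{-d}|v_k|\quad\text{for all }\sigma\text{ and all obstructed }k.\tag{12}
$$

From now on, $\Psi$, $\rho$ and the cells $Q_s$ are those defined by this $a$.

*Step 3: a common box.* Let $N_{\sigma,k}$ be the number of near states $s$ with $y(s)+\sigma P_k\subset Q_s$. Consider the part of $Q_s-y(s)$ in the orthant with signs $\sigma$. Its points with some $|v_j|\le R2^{-J}$ occupy volume at most $dR^d2^{-J}$. Every other point lies in a region

$$
\{v:R2^{-k_j}<\sigma_jv_j\le2R2^{-k_j}\text{ for all }j\},
$$

which has volume $\operatorname{vol}(P_k)$. If $Q_s-y(s)$ meets this region, it contains $\sigma P_k$ by Lemma 3(ii). Summing over orthants and near states, and using (10) and the choice of $J$, gives

$$
\sum_{\sigma,k}N_{\sigma,k}\operatorname{vol}(P_k)\ge\tfrac14\det\Lambda.
$$

We can therefore fix $(\sigma,k)$ with

$$
N_{\sigma,k}\operatorname{vol}(P_k)\ge\frac{\det\Lambda}{4(2J)^d}.\tag{13}
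$$

Since $N_{\sigma,k}\le N$, it follows that $\operatorname{vol}(E_k)\ge c/(NJ^d)$.

*Step 4: this shape is unobstructed.* The boxes counted in (13) embed disjointly in $\mathbb R^d/\Lambda$. On each of them, $\Psi$ is affine with gradient $\sigma a$. For $v\in E_k$, a fraction at least $2^{-d}$ of each box stays in that box after translation by $v$. Hence

$$
\rho(v)\ge cJ^{-d}|\langle\sigma a,v\rangle|\qquad\text{for }v\in E_k.
$$

If $k$ were obstructed, then (12), subadditivity and Lemma 3(i) would give

$$
cJ^{-2d}\delta_1|n_k|<\rho(Gn_k)\le C_2\delta\|n_k\|_1\le C_2\sqrt m\,\delta\,|n_k|.
$$

Here $c$ depends only on $d$. Choosing $C_3=C_2/c$ makes this impossible.

*Step 5: rounding.* Condition (5) thus holds for $G$, $\mathbb Z^m$, $E_k$ and $\delta_1$. Apply Lemma 1, in which $\kappa\le CL^2$. It yields a lattice $\Gamma\supset G^*\mathbb Z^m$ with

$$
1/\det\Gamma\le CL^{3d}N,\qquad|G^*-G|\le CL^{2d}\delta_1.
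$$

By (11), every element of $\mathcal G(\theta)$ is within $\delta+\sqrt m\,|G^*-G|\le CL^{4d+1}\delta$ of $\Gamma$. This distance tends to zero with $\delta$, so Proposition 1(iii) completes the proof. ∎

### C.1 Proof of Theorem 2

Let $\mathcal U$ contain the ball of radius $r_0$ about $\theta_0$, and assume $\delta\le r_0/2$. For $\theta\in\mathcal U$, put

$$
\theta^\circ=\theta_0+(1-\delta/r_0)(\theta-\theta_0).
$$

The ball of radius $\delta$ about $\theta^\circ$ lies in $\mathcal U$, and $|\theta-\theta^\circ|\le C\delta$. Lemma 4 and Proposition 1(i) give $H(\theta,\delta_2)\le CL^{3d}N(\theta^\circ)$, where $\delta_2=CL^{4d+1}\delta$.

Each state is near only for parameters in a ball of radius $2C_1\varepsilon$. Hence $\int_{\mathcal U}N(\theta^\circ)\,d\theta\le CK\varepsilon^d$, and

$$
K\ \ge\ cL^{-3d}\varepsilon^{-d}\int_{\mathcal U}H(\theta,\delta_2)\,d\theta\ =\ cL^{-3d}(\delta_2/\delta)^{2d}\,I(\delta_2^2)\ \ge\ I(\delta_2^2)
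$$

for small $\varepsilon$. Finally, $\delta_2^2\le C\varepsilon\log^{8d+2}(1/\varepsilon)$ and $I$ is nonincreasing. ∎

## Appendix D. Proofs of the Corollaries

### D.1 Proof of Corollary 1

Let $\Gamma$ $\delta$-cover $\mathcal G(\theta)$, where $\delta<\gamma$, and let $W$ be the span of the vectors of $\Gamma$ shorter than $2\delta$. Open $\delta$-balls about lattice points in different cosets of $W$ are disjoint. By connectedness, $\mathcal G(\theta)$ lies within $\delta$ of one coset. Assumption 3 gives it width at least $2\gamma$ in every direction, so $W=\mathbb R^d$. Hadamard's inequality now gives $\det\Gamma\le(2\delta)^d$. Together with Proposition 1(i), this shows that $I(\varepsilon)=\Theta(\varepsilon^{-3d/2})$. Apply (2). ∎

### D.2 Proof of Corollary 2

By taking a countable union, it suffices to treat a compact set $\mathcal B$ of values of $b$ on which Assumption 3 holds with a common $\gamma$. Fix $\theta\in\mathcal U$. The matrix $G$ of gradients at $\theta$ is a translate of $b$. For nonzero $n\in\mathbb Z^m$, integrating first over the $b_z$ with the largest $|n_z|$ gives

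$$
\operatorname{vol}\{b\in\mathcal B:|Gn|\le r\}\le C(r/|n|)^d.\tag{14}
$$

Put $h_0=\delta^{-d(m-d)/m}$.

*Upper tail.* If (5) fails for the ball of radius $r$, some $n$ with $0<|n|<r/\delta$ has $|Gn|\le r$. By (14), this occurs on a set of $b$ of measure at most $Cr^m\delta^{d-m}$. Outside this set, Lemma 1 and Proposition 1(iii) give $H(\theta,C\delta)\le Cr^{-d}$. Choosing $r^{-d}=th_0$ yields

$$
\operatorname{vol}\{b\in\mathcal B:H(\theta,C\delta)>Cth_0\}\le Ct^{-m/d}.
$$

Since $m>d$, integrating over $t\ge1$ and rescaling $\delta$ gives $\int_{\mathcal B}H(\theta,\delta)\,db\le Ch_0$.

*Lower tail.* Suppose $H(\theta,\delta)<h$, where $h\ge1$. Round the columns of $G$ to an admissible lattice of density below $h$, obtaining $G'$. By Proposition 1(ii), $G'$ takes at most $CM^dh$ values on $\{0,\dots,M\}^m$. For $M=\lceil Ch^{1/(m-d)}\rceil$, two of these vectors have the same image. Their difference $n\ne0$ satisfies $\|n\|_\infty\le M$ and $|Gn|\le\sqrt m\,\delta|n|$. By (14),

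$$
\operatorname{vol}\{b\in\mathcal B:H(\theta,\delta)<h\}\le CM^m\delta^d\le C(h/h_0)^{m/(m-d)}.
$$

Now take $\delta=2^{-j}$ with $j$ large. Fubini's theorem and Markov's inequality show that, outside a set of $b$ of measure $C/j^2$,

$$
c\,h_0/j^2\le\int_{\mathcal U}H(\theta,\delta)\,d\theta\le j^2h_0.
$$

By the Borel–Cantelli lemma, almost every $b\in\mathcal B$ satisfies this for all large $j$. Monotonicity in $\delta$ gives $I(\varepsilon)=\tilde\Theta(\varepsilon^{-d-d(m-d)/(2m)})$. Apply (2). ∎

### D.3 Proof of Corollary 3

Write $I_X$ for the quantity $I$ with the integral taken over a convex body $X$, and let $X'$ be another convex body. Choose affinely independent $z_0,\dots,z_d\in\mathcal Z$. For a large integer $q$, finitely many translates of $X$ by vectors $v\in\frac1q\sum_i\mathbb Z(z_i-z_0)$ cover $X'$.

If $\Gamma$ $\delta$-covers $\theta-\mathcal Z$, it passes within $2\delta$ of each $z_i-z_0$. Then $\Gamma/q$ $C\delta$-covers $\theta+v-\mathcal Z$ for each of these finitely many $v$. Thus $H(\theta+v,C\delta)\le q^dH(\theta,\delta)$. Integrating and using (3) gives $I_{X'}(C\varepsilon)\le I_X(\varepsilon)$.

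The domain of integration therefore affects only the constants in (2). Theorem 1 applies to $\mathcal U$. Theorem 2 applies to a closed ball in the interior of $\mathcal U$, and shrinking the comparator set cannot increase $K^*$. ∎

### D.4 Proof of Corollary 4

By Corollary 3 we may integrate over $[0,1]$. Let $q(\theta,\delta)$ be the least positive integer $q$ with $\|q\theta\|_{\mathbb Z}\le q\delta$ and $\|q\alpha\|_{\mathbb Z}\le q\delta$. Put $F(\delta)=\int_0^1q(\theta,\delta)\,d\theta$.

The lattice $\frac1q\mathbb Z$ shows that $H(\theta,3\delta)\le q(\theta,\delta)$. Conversely, a lattice that $\delta$-covers $\theta-\mathcal Z$ passes within $2\delta$ of $\theta$, $1$ and $\alpha$. Rescaling it by $1+O(\delta)$ makes it contain $1$, so $q(\theta,C\delta)\le2H(\theta,\delta)$ for small $\delta$. Hence $I(\varepsilon)$ agrees with $\varepsilon^{-1}F(\sqrt\varepsilon)$, up to constant factors in its value and argument.

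The set $\{\theta\in[0,1]:\|q\theta\|_{\mathbb Z}\le q\delta\}$ has measure at most $2q\delta$. Summing over $q\le\frac12\delta^{-1/2}$, and noting that $q=\lceil1/\delta\rceil$ always qualifies, gives

$$
c\delta^{-1/2}\le F(\delta)\le C\delta^{-1}.\tag{15}
$$

We need four more estimates.

*(a) If $|\alpha-i/q|\le\delta\le1/q$, then $F(\delta)\le C(q/\delta)^{1/2}$.*

Put $\eta=q\delta$, and let $j(\vartheta)$ be the least $j\ge1$ with $\|j\vartheta\|_{\mathbb Z}\le j\eta$. For any integer $M\ge1$, Dirichlet's theorem gives $j\le M$ with $\|j\vartheta\|_{\mathbb Z}\le1/M$. If $j(\vartheta)>M$, this $j$ must be below $1/(M\eta)$. Such $\vartheta\in[0,1]$ have measure at most $2/(M^2\eta)$. Thus $j(\vartheta)$ has mean at most $C\eta^{-1/2}$. Finally, $q(\theta,\delta)\le q\,j(q\theta)$.

For rational $\alpha$, estimates (a) and (15) prove the corollary. Assume from now on that $\alpha$ is irrational.

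*(b) If $|\alpha-i/q|=2\delta$, then $F(\delta)\ge1/(3q\delta)$.*

A fraction $i'/q'$ within $\delta$ of $\alpha$ differs from $i/q$. Therefore $1/(qq')\le3\delta$.

*(c) If $\mu<\nu<\infty$, then $F(\delta)\ge c\min\{\delta^{-2/3},\delta^{-(1+1/\nu)/2}\}$.*

Let $\mathcal P$ be the set of integer pairs $(q,i)$ with $1\le q\le M$ and $|q\alpha-i|\le q\delta$. These pairs and the origin lie in a triangle of area $M^2\delta$. If they are not collinear, Pick's theorem gives $|\mathcal P|\le4M^2\delta$. If they are collinear and $\mathcal P$ is nonempty, they are multiples of one pair $(q_0,i_0)$ with $|\alpha-i_0/q_0|\le\delta$. Then $q_0\ge c\delta^{-1/\nu}$, so $|\mathcal P|\le CM\delta^{1/\nu}$. In either case, the set where $q(\theta,\delta)\le M$ has measure at most

$$
2M\delta\,|\mathcal P|\le C\big(M^3\delta^2+M^2\delta^{1+1/\nu}\big).
$$

This is at most $1/2$ when $M$ equals the claimed bound with $c$ small.

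*(d) If $\mu<\nu<\infty$, then $F(\delta)\le C\max\{\delta^{-2/3},\delta^{-(1-1/\nu)}\}$.*

Consider $G=(\theta,1,\alpha)$ and $E=[-r,r]$, where $r\le c\delta^{1-1/\nu}$. If (5) fails, some $n=(n_0,n_1,n_2)$ with $0<|n|<r/\delta$ satisfies $|n_0\theta+n_1+n_2\alpha|\le r$. We cannot have $n_0=0$, because $|n_1+n_2\alpha|\ge c'|n|^{1-\nu}>r$ when $c$ is small. There are at most $C(r/\delta)^2$ pairs $(n_0,n_2)$ with $n_0\ne0$, and each accounts for a set of $\theta$ of measure at most $2r$.

Outside a set of measure $Cr^3/\delta^2$, Lemma 1 therefore gives a lattice of density at most $C/r$ within $C\delta$ of $\theta$, $1$ and $\alpha$. For small $\delta$ its covering radius is at most $1$, since it has a point near $1$. So $H(\theta,C\delta)\le C/r$ for these $\theta$. Integrating this tail bound proves (d).

If $\mu\le3$, estimates (c) and (d) give $F(\delta)=\delta^{-2/3+o(1)}$.

If $\mu>3$, fix $\nu\in(3,\mu)$ and take infinitely many fractions with $|\alpha-i/q|\le q^{-\nu}$. At $\delta=|\alpha-i/q|$, estimate (a) gives $F(\delta)\le C\delta^{-(1+1/\nu)/2}$. At $\delta=|\alpha-i/q|/2$, estimate (b) gives $F(\delta)\ge c\delta^{-(1-1/\nu)}$. Let $\nu$ tend to $\mu$, and compare with (c) and (d), or with (15) when $\mu=\infty$. The lower and upper limits of $\log F(\delta)/\log(1/\delta)$ are then $(1+1/\mu)/2$ and $1-1/\mu$.

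By (2), a lower or upper limit $t$ of this ratio corresponds to the lower or upper limit $1+t/2$ of $\log K^*(\varepsilon)/\log(1/\varepsilon)$. This gives the stated values. ∎
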